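# Sample Splitting for Time Series by a Perturbation Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lunde (2019) proved that a weakly dependent, possibly non-stationary time series can be cut in half, with no gap, and used for inference after model selection. We derive his central result, the Stability Theorem, in a few lines from the triangle inequality. The proof removes his tightness assumption and gives a finite-sample bound. The same inequality, applied to clipped observations, gives validity for regression coefficients. Applied within blocks, it leads to the non-stationary central limit theorem, consistency of the block multiplier bootstrap, and coverage after selection. The regression statements of the original paper need conditions that were not printed with them. We supply these, with counterexamples to the printed versions.

## 1. Introduction

Suppose that a model is selected on the first half of a time series and fitted on the second. The halves are dependent, so conditioning on the first can change the law of the estimator. The Stability Theorem of Lunde [10] says that the change is negligible when the estimator is insensitive to deleting its first few observations.

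The proof in [10] passes through the theory of weakly approaching laws, using a metrization theorem and two Slutsky theorems. Its applications add a Lipschitz extension argument, a big-block/small-block central limit theorem and fourth-order covariance bounds.

We work directly with the expected distance between a conditional law and the unconditional law. Replacing a statistic by a nearby one changes this distance by at most twice the expected error (Lemma 1). This proves the Stability Theorem at once, and it shortens the other main results of [10] as well.

| Result of [10] | Here | Comparison |
|---|---|---|
| Theorem 1 (stability) | Theorem 1 | No tightness; explicit bound |
| Theorems 2, 3 (regression) | Theorem 2 | Conditions used in the original proofs made explicit (Example 1) |
| Theorem 4 (bootstrap), Gaussian approximation | Theorems 3, A.1 | Weaker moment and dependence conditions |
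| Theorem 5 (coverage) | Theorem 4 | Weaker tail condition; missing conditions supplied (Example 2) |

Theorems 1 and 2 use no external limit theorem. Beyond elementary facts, the others use only Burkholder's inequality and Lévy's continuity theorem.

### 1.1. Problem Setup

Let $Y_1,\dots,Y_{2n}\in\mathbb R^{p_n}$ be the $n$th row of a triangular array, and put $Y_a^b=(Y_a,\dots,Y_b)$ and $\mathcal F_l=\sigma(Y_1^l)$. The selected model $\hat m$ is $\mathcal F_n$-measurable. As in [10], we assume throughout that $P(\hat m\in\mathcal M^*)\to1$ for a fixed finite set $\mathcal M^*$.

For each model $m$, the statistic $T_m=\hat\theta_m(Y_{n+1}^{2n})$ takes values in a Polish space $(\Theta_m,\rho)$. Let $BL$ be the class of 1-Lipschitz functions bounded by 1, and let $d_{BL}(P,Q)=\sup_{f\in BL}|\int f\,d(P-Q)|$. Let $\widetilde Y_{n+1}^{2n}$ be a copy of $Y_{n+1}^{2n}$ independent of the data.

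**Definition.** Sample splitting is *asymptotically valid* if
$$D_n:=d_{BL}\Big(\mathcal L\big(\hat\theta_{\hat m}(Y_{n+1}^{2n})\mid\mathcal F_n\big),\ \mathcal L\big(\hat\theta_{\hat m}(\widetilde Y_{n+1}^{2n})\mid\mathcal F_n\big)\Big)\xrightarrow{P}0 .$$

We write $|\cdot|$ for the sup-norm, which also defines Lipschitz constants on tuples of observations, and $\|\cdot\|_q$ for the $L^q$ norm. Constants $C$ do not depend on $n$ or on time indices.

### 1.2. Notions of Weak Dependence

For a class $\mathcal C$ of real functions, a $\sigma$-field $\mathcal E$ and a random element $T$, set
$$\Delta_{\mathcal C}(\mathcal E,T)=\mathbb E\sup_{f\in\mathcal C}\big|\mathbb E[f(T)\mid\mathcal E]-\mathbb Ef(T)\big|,$$
using regular conditional laws. All the dependence measures of [10] have this form:

- $2\beta(\mathcal E,T)$ is $\Delta_{\mathcal C}$ for the class of measurable functions bounded by 1.
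- $\tau(\mathcal E,T)$ is $\Delta_{\mathcal C}$ for the class of 1-Lipschitz functions.
- $\theta(\mathcal E,T)$ is the supremum of $\Delta_{\{f\}}$ over 1-Lipschitz $f$.

The coefficients of the $n$th row are
$$\beta(r)=\max_l\beta(\mathcal F_l,Y_{l+r}^{2n}),\qquad \tau(r)=\max_{l,s}\ \max_{l+r\le j_1<\dots<j_s\le 2n}\frac1s\,\tau\big(\mathcal F_l,(Y_{j_1},\dots,Y_{j_s})\big),$$
and $\theta(r)$ is defined like $\tau(r)$.

### 1.3. Related Work

Sample splitting for independent data is studied in [13], and splitting a time series into asymptotically independent parts appears in [3]. The formulation used here, and the idea of deleting observations only inside the proof, are Lunde's [10]. His arguments build on [2] and [8]. We know of no later simplification of them.

Our ingredients are classical. Lemma 1 is a triangle inequality. Its use with clipping to transfer $\theta$-dependence is standard; see [6] and [10, Proposition B.4]. The martingale decomposition in Lemma 2 goes back to Gordin [9]. The three estimates of that lemma parallel the conditions of Dedecker and Merlevède [7] for the conditional central limit theorem, and Appendix A follows the same Lindeberg-type scheme. For non-stationary martingale methods, see [11].

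Variance estimation from disjoint blocks is due to Carlstein [5], and [14] treats the block bootstrap for non-stationary mixing data. Under $\beta$-mixing, Palm and Nagler [12] handle drifting Gaussian laws by subsequences and show that a multiplier bootstrap can remain valid, though conservative, when the mean drifts. Our contribution is the short route through these tools to the theorems of [10].

## 2. Main Results

### 2.1. A General Perturbation Inequality

**Lemma 1 (Perturbation).** *Suppose that $f(T)$ and $f(T')$ are integrable and $|f(T)-f(T')|\le R$ for all $f\in\mathcal C$. Then*
$$\Delta_{\mathcal C}(\mathcal E,T)\le\Delta_{\mathcal C}(\mathcal E,T')+2\,\mathbb ER .$$

*Proof.* For every $f\in\mathcal C$,
$$\big|\mathbb E[f(T)\mid\mathcal E]-\mathbb Ef(T)\big|\le\big|\mathbb E[f(T')\mid\mathcal E]-\mathbb Ef(T')\big|+\mathbb E[R\mid\mathcal E]+\mathbb ER .$$
Take the supremum over $f$, and then the expectation. ∎

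### 2.2. Stability Theorem

**Theorem 1 (Stability Theorem).** *For each $m\in\mathcal M^*$, choose $1\le i_n<n$, possibly depending on $m$. Let $T'_m$ be a measurable $\Theta_m$-valued function of $Y_{n+i_n+1}^{2n}$, with Lipschitz constant $L_m$. Then*
$$\mathbb ED_n\le2P(\hat m\notin\mathcal M^*)+\sum_{m\in\mathcal M^*}\Big(2\,\mathbb E\big[\rho(T_m,T'_m)\wedge2\big]+\min\big\{2\beta(i_n),\,(n-i_n)L_m\tau(i_n)\big\}\Big),$$
*where the second entry of the minimum is omitted if $L_m=\infty$. In particular, sample splitting is asymptotically valid if, for each $m\in\mathcal M^*$, we have $\rho(T_m,T'_m)=o_P(1)$ and either $\beta(i_n)\to0$ or $(n-i_n)L_m\tau(i_n)\to0$.*

*Proof.* On the $\mathcal F_n$-measurable event $\{\hat m=m\}$, the two laws defining $D_n$ are $\mathcal L(T_m\mid\mathcal F_n)$ and $\mathcal L(T_m)$. Since $D_n\le2$,
$$\mathbb ED_n\le2P(\hat m\notin\mathcal M^*)+\sum_{m\in\mathcal M^*}\Delta_{BL}(\mathcal F_n,T_m).$$
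Replace $T_m$ by $T'_m$ using Lemma 1 with $R=\rho(T_m,T'_m)\wedge2$. For $f\in BL$, the variable $f(T'_m)$ is a function of $Y_{n+i_n+1}^{2n}$ that is bounded by 1 and $L_m$-Lipschitz. By the definitions of $\beta$ and $\tau$, $\Delta_{BL}(\mathcal F_n,T'_m)$ is therefore at most the stated minimum. The last assertion follows from bounded convergence and Markov's inequality. ∎

The choice $T'_m=\hat\theta_m(Y_{n+i_n+1}^{2n})$ gives Theorem 1 of [10], under both of its dependence conditions and without its tightness assumption A1. The freedom to choose another $T'_m$ is what handles regression.

### 2.3. Sample Splitting Validity for Regression Coefficients

Fix $m$ and suppress it where possible. Let $Z_i=(y_i,x_i)$ be the coordinates of $Y_i$ forming the response and the covariates of model $m$. Put
$$V_i=h(Z_i)=\big(\operatorname{vech}(x_ix_i^T),\,y_ix_i\big),\qquad\psi_n=\frac1n\sum_{i=n+1}^{2n}V_i,\qquad S_n=\sqrt n\,(\psi_n-\mathbb E\psi_n).$$
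Let $g(\operatorname{vech}A,c)=A^{-1}c$, with $g=0$ if $A$ is singular. The estimator is $\hat\beta_{m,n}=g(\psi_n)$ and its target is $\beta_{m,n}=g(\mathbb E\psi_n)$. The smoothness hypothesis of [10, Theorems 2 and 3] implies the following condition.

**(I)** For large $n$, $\mathbb E\psi_n$ lies in a fixed compact set on which $A$ is invertible.

Under (I) the derivative $J_n=Dg(\mathbb E\psi_n)$ is bounded. For $u,v$ within a fixed small distance of $\mathbb E\psi_n$, Taylor's formula gives
$$|g(v)-g(u)-J_n(v-u)|\le C|v-u|\big(|u-\mathbb E\psi_n|+|v-\mathbb E\psi_n|\big).\tag{1}$$
If $S_n$ is tight, it follows that
$$\sqrt n\,(\hat\beta_{m,n}-\beta_{m,n})=J_nS_n+o_P(1).\tag{2}$$
Write $z^{[M]}$ for $z$ with each coordinate clipped to $[-M,M]$. The map $z\mapsto h(z^{[M]})$ is $2M$-Lipschitz on the whole space.

**Theorem 2 (Regression Coefficients).** *For each $m\in\mathcal M^*$, suppose that (I) holds, that $S_n$ is tight, and that for some $1\le i_n<n$,*
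$$n^{-1/2}\sum_{i=n+1}^{n+i_n}(V_i-\mathbb EV_i)=o_P(1).\tag{3}$$
*Suppose also that one of the following holds.*

**(T)** *$n^{3/2}M_n\tau(i_n)\to0$ for some $M_n$ with $P(\max_{n<i\le2n}|Z_i|>M_n)\to0$.*

**(B)** *$\beta(i_n)\to0$.*

*Then sample splitting is asymptotically valid for $T_m=\sqrt n(\hat\beta_{m,n}-\beta_{m,n})$.*

*Proof.* Take $M=M_n$ under (T) and $M=\infty$ under (B). Set
$$T'_m=J_n\,n^{-1/2}\sum_{i=n+i_n+1}^{2n}\big(h(Z_i^{[M]})-\mathbb EV_i\big).$$
With probability tending to one nothing is clipped, so (2) and (3) give $T_m-T'_m=o_P(1)$. Under (T), $L_m\le C\sqrt nM_n$. Apply Theorem 1. ∎

For the bounded case of [10], let $M_n$ be the bound on the coordinates. For the sub-exponential case, take $M_n=n^\delta$ and $i_n=\lceil n^{1/2-\delta}\rceil$. If the means are bounded, a union bound controls $\max_i|Z_i|$, and the left side of (3) is $O(i_n/\sqrt n)$ in $L^1$. What remains is Lunde's condition $n^{3/2+\delta}\tau(n^{1/2-\delta})\to0$.

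The proofs in [10] treat the coordinates as centered, use (3) through Example 1 of that paper, and use the mixing coefficient at lag $i_n$. The printed statements omit these points and fail without some such addition.

**Example 1.** Let $\varepsilon$ be a random sign. Take $y_n=x_{n+1}=\varepsilon$ and $y_{n+1}=\sqrt n$, with all other $x_i=1$ and all other $y_i=0$. The centered coordinates are bounded by 1, $\mathbb E\psi_n=(1,0)$, $S_n$ is tight, and $\beta(r)=\tau(r)=0$ for $r\ge2$. But $T_m=\varepsilon$ is $\mathcal F_n$-measurable, so splitting is not valid.

### 2.4. Bootstrap Inference Under $\theta$-Dependence

Let $U_1,\dots,U_n\in\mathbb R^d$ be a row of a triangular array, adapted to $\mathcal G_0\subset\dots\subset\mathcal G_n$, and write $\mathbb E_a=\mathbb E[\,\cdot\mid\mathcal G_a]$. Define $\theta_U(r)$ as in Section 1.2, using the fields $\mathcal G_l$ with $l\ge0$. Assume that
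$$\|U_i-\mathbb EU_i\|_p\le C,\qquad\theta_U(r)\le Cr^{-\lambda},\qquad p>2,\quad\lambda>\frac{2(p-1)}{p-2}.\tag{4}$$
Put $S_n=n^{-1/2}\sum_i(U_i-\mathbb EU_i)$ and $\Sigma_n=\operatorname{Var}(S_n)$. For a bounded deterministic sequence $t=t_n\in\mathbb R^d$, put $X_i=t^T(U_i-\mathbb EU_i)$.

Burkholder's inequality [4, Theorem 3.2] states that $\|\sum_j\xi_j\|_s\le C_s\|(\sum_j\xi_j^2)^{1/2}\|_s$ for martingale differences $\xi_j$ and $1<s<\infty$. By Minkowski's inequality for $s\ge2$, and subadditivity of $x^{s/2}$ for $s\le2$, it yields
$$\Big\|\sum_{j=1}^k\xi_j\Big\|_s\le C_s\,k^{1/\min(s,2)}\max_j\|\xi_j\|_s.\tag{5}$$

Everything below rests on three estimates for a block sum. The third repeats the proof of Theorem 1, with the block as the inference set and its past as the selection set.

**Lemma 2 (Block Estimates).** *Under (4) there are $q\in(2,3)$ and $\epsilon_k\to0$, not depending on $n$ or $a$, such that every sum $H=X_{a+1}+\dots+X_{a+k}$ satisfies*
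$$\text{(a) }\ \|\mathbb E_aH\|_q\le C,\qquad\text{(b) }\ \|H\|_q\le C\sqrt k,\qquad\text{(c) }\ \|\mathbb E_aH^2-\mathbb EH^2\|_1\le k\epsilon_k .$$

*Proof.* (a) The variable $\mathbb E_aX_{a+r}$ is $O(r^{-\lambda})$ in $L^1$ and $O(1)$ in $L^p$. For $1<q<p$, Hölder's inequality gives
$$\|\mathbb E_aX_{a+r}\|_q\le Cr^{-\lambda\kappa},\qquad\kappa=\frac{p-q}{q(p-1)}.\tag{6}$$
By (4), $\lambda\kappa>1$ at $q=2$, and hence at some $q\in(2,p\wedge3)$. Fix this $q$ and sum over $r$.

(b) Write $H=\mathbb E_aH+\sum_{j=a+1}^{a+k}\xi_j$, where
$$\xi_j=(\mathbb E_j-\mathbb E_{j-1})H=(\mathbb E_j-\mathbb E_{j-1})(X_j+\dots+X_{a+k}).$$
By (a) and $\|X_j\|_q\le C$, these martingale differences are bounded in $L^q$. Apply (5).

(c) Let $T=H/\sqrt k$, and let $T'$ be $T$ with its first $r$ summands deleted. The function $f(x)=x^2\wedge K^2$ is $2K$-Lipschitz, so (b) gives
$$\mathbb E|T^2-f(T')|\le K^{2-q}\,\mathbb E|T|^q+2K\,\mathbb E|T-T'|\le C\big(K^{2-q}+K\sqrt{r/k}\big).$$
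Also $f(T')$ is a $CK\sqrt k$-Lipschitz function of at most $k$ observations, all later than $a+r$. Apply Lemma 1 to $T^2$ and $f(T')$, with $\mathcal C$ consisting of the identity. Since $\lambda>2$,
$$\|\mathbb E_aT^2-\mathbb ET^2\|_1\le C\big(Kk^{3/2}r^{-2}+K^{2-q}+K\sqrt{r/k}\big).$$
With $r=\lceil k^{4/5}\rceil$ and $K=k^{1/20}$, the right side tends to zero. ∎

By (b), $\Sigma_n$ is bounded. Now let $b=b_n\to\infty$ with $b=o(n)$, and put
$$N=\lfloor n/b\rfloor,\qquad\mathcal K_l=\{(l-1)b+1,\dots,lb\},\qquad H_l=\sum_{i\in\mathcal K_l}X_i,\qquad v_l=\mathbb EH_l^2 .$$
Then
$$\Big\|t^TS_n-n^{-1/2}\sum_{l=1}^NH_l\Big\|_2\to0,\qquad\frac1n\sum_{l=1}^Nv_l-t^T\Sigma_nt\to0.\tag{7}$$
The first claim is (b) for the fewer than $b$ leftover terms. The second follows from the first, because by (a) and (b) the cross terms in $\mathbb E(\sum_lH_l)^2$ total
$$2\sum_l\mathbb E\big[H_l\,\mathbb E_{lb}(H_{l+1}+\dots+H_N)\big]=O(N\sqrt b)=o(n).$$

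The block multiplier sum is
$$W=W(e)=n^{-1/2}\sum_{l=1}^Ne_l\sum_{i\in\mathcal K_l}(U_i-\bar U),$$
where $e$ is a standard Gaussian vector in $\mathbb R^N$ independent of the data. Write $\mathbb E^*$ for expectation given the data. Conditionally, $W$ is centered Gaussian, and we call its covariance $\widehat\Sigma_n$.

**Theorem 3 (Block Multiplier Bootstrap).** *Assume (4), $b\to\infty$ and $b=o(n)$, and suppose that $\mathbb EU_i$ does not depend on $i$. Then $\widehat\Sigma_n-\Sigma_n=o_P(1)$, and $\mathbb E^*f(W)-\mathbb Ef(S_n)=o_P(1)$ for every bounded continuous $f$.*

*Proof.* The martingale differences $H_l^2-\mathbb E_{(l-1)b}H_l^2$ are $O(b)$ in $L^{q/2}$. By (5) and Lemma 2(c),
$$\Big\|\frac1n\sum_l(H_l^2-v_l)\Big\|_1\le CN^{2/q-1}+\epsilon_b\to0 .$$
Now $(t^T\widehat\Sigma_nt)^{1/2}$ is the Euclidean norm of the vector $n^{-1/2}(H_l-b\bar X)_{l\le N}$. Dropping $b\bar X$ changes this norm by at most $\sqrt b\,|\bar X|=O_P(\sqrt{b/n})$. With (7), this gives $t^T(\widehat\Sigma_n-\Sigma_n)t=o_P(1)$ for every $t$, which proves the first claim.

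Let $\phi(\Sigma)=\int f\,d\mathcal N(0,\Sigma)$. This function is continuous, hence uniformly continuous on bounded sets of covariance matrices. Thus $\mathbb E^*f(W)=\phi(\widehat\Sigma_n)=\phi(\Sigma_n)+o_P(1)$. Theorem A.1 gives $\mathbb Ef(S_n)=\phi(\Sigma_n)+o(1)$. ∎

**Remark 1.** Take the natural filtration, with $\mathcal G_0$ trivial. Theorem 4 of [10] assumes $\lambda>4$ and sub-exponential tails, so (4) holds already with $p=3$. For $p=2+\zeta$, the Gaussian approximation in [10] assumes $\lambda>4+2/\zeta$, whereas (4) asks for $\lambda>2+2/\zeta$.

### 2.5. Sample Splitting Combined With the Bootstrap

Return to regression, and let $g$, $J_n$, $\hat\beta_{m,n}$ and $\beta_{m,n}$ refer to one coefficient. Take $U_i=V_{n+i}$ and $\mathcal G_l=\mathcal F_{n+l}$, and put $\sigma_n^2=J_n\Sigma_nJ_n^T$. From $B=B_n$ conditionally independent copies $W_j$ of $W$, form
$$T_j^*=\sqrt n\,\big(g(\psi_n+W_j/\sqrt n)-g(\psi_n)\big),\qquad\sigma^{*2}=\frac1B\sum_{j=1}^BT_j^{*2}.$$
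The interval is $C^*_{m,n}=[\hat\beta_{m,n}\pm z\sigma^*/\sqrt n]$, where $z=\Phi^{-1}(1-\alpha/2)$. We take this Monte Carlo formula from [10] as the definition of $\sigma^*$, since a ratio with a Gaussian denominator generally has no exact standard deviation.

**Theorem 4 (Coverage After Selection).** *Let $\theta(r)\le Cr^{-4}$, $b\to\infty$, $b=o(n)$ and $B\to\infty$. For each $m\in\mathcal M^*$, assume (I), $\mathbb E|Z_i|^{10}\le C$ and $\liminf_n\sigma_n>0$. Then*
$$\liminf_nP\big(\beta_{\hat m,n}\in C^*_{\hat m,n}\big)\ge1-\alpha .$$
*If also $\log B=o(n)$ and, for each $m\in\mathcal M^*$, $\mathbb EV_i$ is constant over $n<i\le2n$, then the coverage tends to $1-\alpha$.*

*Proof.* Fix $m\in\mathcal M^*$. We first verify (4). Clipping costs
$$\mathbb E|V_i-h(Z_i^{[M]})|\le2\,\mathbb E\big[|Z_i|^2\,\mathbf 1\{|Z_i|>M\}\big]\le CM^{-3}$$
per observation. Lemma 1 therefore gives $\theta_U(r)\le2M\theta(r)+CM^{-3}$. With $M=r$, (4) holds for $p=5$ and $\lambda=3$. In particular $S_n$ is tight and (2) holds.

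Next we show that $\sigma^*=\sigma_n+o_P(1)$ under the additional assumptions. Theorem 3 gives $\widehat\Sigma_n=\Sigma_n+o_P(1)$. Hence $B^{-1}\sum_j|W_j|^2=O_P(1)$, and the Gaussian tail bound gives $\max_j|W_j|=O_P(\sqrt{\log B})=o_P(\sqrt n)$. By (1), $|T_j^*-J_nW_j|\le o_P(1)|W_j|$ uniformly in $j$. Finally, $B^{-1}\sum_j(J_nW_j)^2$ is conditionally distributed as $J_n\widehat\Sigma_nJ_n^T\,\chi^2_B/B$, so it equals $\sigma_n^2+o_P(1)$. This proves the claim. Without the additional assumptions, Lemma B.1 gives $\sigma^*\ge\sigma_n-o_P(1)$.

It remains to account for selection. Let $A_n=\{\hat m=m\}\in\mathcal G_0$ and $\zeta_n=J_nS_n/\sigma_n$. Theorem A.1 with $t_n=sJ_n^T/\sigma_n$ gives
$$\mathbb E\big[\mathbf 1_{A_n}e^{\mathrm is\zeta_n}\big]-P(A_n)e^{-s^2/2}\to0\qquad(s\in\mathbb R).$$
Consequently, for every $x>0$,
$$P(A_n,\,|\zeta_n|\le x)-P(A_n)\big(2\Phi(x)-1\big)\to0.\tag{8}$$
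Indeed, it suffices to check (8) along subsequences on which $P(A_n)$ converges. If the limit is zero, it is trivial. Otherwise it is Lévy's theorem under $P(\,\cdot\mid A_n)$.

By (2), the interval for model $m$ covers exactly when $|\zeta_n+o_P(1)|\le z\sigma^*/\sigma_n$. Apply (8) at $x=z\pm\eta$, let $\eta\downarrow0$, and sum over $m\in\mathcal M^*$. ∎

This proof uses only $\theta$-dependence. The proof of [10, Theorem 5] invokes a result that requires $\tau$-dependence or $\beta$-mixing. The dependence and tail assumptions of that theorem imply ours, but its statement needs the other conditions above.

**Example 2.** Each array below is independent and bounded, has constant $\mathbb EZ_i$, and satisfies the printed hypotheses of [10, Theorem 5].

1. *Vanishing variance.* Let $x_i=1$ and $y_i\sim\text{Bernoulli}(1/n)$. With probability tending to $e^{-1}$, all responses in the second half vanish. The interval is then $\{0\}$, and it misses the target $1/n$.
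2. *Failure of (I).* Let $x_i\sim\text{Bernoulli}(1/n)$, and let $y_i$ be an independent random sign. With probability tending to $e^{-1}$, exactly one $x_i$ in the second half is nonzero. The interval is then $\{y_i\}$, and it misses the target $0$.
3. *Drift in $\mathbb EV_i$.* Let $x_i,\varepsilon_i$ be independent signs and $y_i=s_ix_i+\varepsilon_i$, where $s_i=1$ for $i\le3n/2$ and $s_i=-1$ afterwards. Then $\sigma_n=1$ and $\sigma^{*2}/b\to1$ in probability. The coverage tends to 1 rather than $1-\alpha$.

## 3. Discussion

Validity of sample splitting requires neither a limit law nor tightness. It is enough that the statistic be close in probability to one that the dependence coefficient controls. Deletion, linearization and clipping are all ways to construct such a statistic, so one inequality covers them together.

The bootstrap fits the same pattern. Each block is nearly independent of its past as far as its first two moments are concerned. This gives the Gaussian approximation and the consistency of the variance estimate, without gaps between blocks or fourth moments. As in [10], the dimension of the selected model is fixed in the regression results.

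## Appendices

### A. A Conditional Central Limit Theorem

**Theorem A.1.** *Under (4), for every bounded deterministic sequence $t_n$,*
$$\big\|\mathbb E_0\,e^{\mathrm it_n^TS_n}-e^{-t_n^T\Sigma_nt_n/2}\big\|_1\to0 .$$
*In particular, $\mathbb Ef(S_n)-\int f\,d\mathcal N(0,\Sigma_n)\to0$ for every bounded continuous $f$.*

*Proof.* Use the blocks of Section 2.4 with $b=\lfloor n^{2/3}\rfloor$. Put $w_l=e^{\mathrm iH_l/\sqrt n}$ and $z_l=e^{-v_l/(2n)}$. For real $x$ and $y\ge0$,
$$|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^q,\qquad|e^{-y}-1+y|\le y^{q/2}.$$
Parts (a), (c) and (b) of Lemma 2 bound the linear, quadratic and remainder terms, respectively:
$$\|\mathbb E_{(l-1)b}\,w_l-z_l\|_1\le C\big(n^{-1/2}+\epsilon_b\,b/n+(b/n)^{q/2}\big).$$
In the identity
$$\prod_lw_l-\prod_lz_l=\sum_lw_1\cdots w_{l-1}\,(w_l-z_l)\,z_{l+1}\cdots z_N,$$
the factor multiplying $w_l-z_l$ is $\mathcal G_{(l-1)b}$-measurable and has modulus at most 1. Therefore
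$$\Big\|\mathbb E_0\prod_lw_l-\prod_lz_l\Big\|_1\le C\big(\sqrt n/b+\epsilon_b+(b/n)^{q/2-1}\big)\to0 .$$
Together with (7), this proves the first claim.

Since $\Sigma_n$ is bounded, every subsequence has a further subsequence on which $\Sigma_n$ converges to some $\Sigma$. Along it, Lévy's theorem shows that both $\mathcal L(S_n)$ and $\mathcal N(0,\Sigma_n)$ converge weakly to $\mathcal N(0,\Sigma)$. This proves the second claim. ∎

### B. The Bootstrap When the Means Drift

This appendix is needed only when $\mathbb EV_i$ is not constant.

**Lemma B.1.** *Under the assumptions of the first part of Theorem 4, $\sigma^{*2}\ge\sigma_n^2-o_P(1)$.*

*Proof.* Let $W^\circ$ be the multiplier sum of the centered array $U_i-\mathbb EU_i$, to which Theorem 3 applies. Then
$$W(e)=W^\circ(e)+n^{-1/2}\sum_le_l\delta_l$$
for deterministic $\delta_l\in\mathbb R^d$ with $|\delta_l|\le Cb$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of the $d$ coordinate sequences of $(\delta_l)$. Split $W=W'+W''$, where
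$$W'=W(e-\Pi e)=W^\circ(e-\Pi e),\qquad W''=W(\Pi e).$$
Given the data, these are independent centered Gaussian vectors.

By (6), $|\mathbb EX_iX_{i+r}|\le Cr^{-\lambda\kappa}$ is summable, so $\mathbb E(\sum_ic_iX_i)^2\le C\sum_ic_i^2$ for deterministic $c_i$. Since $\sum_ic_i(X_i-\bar X)=\sum_i(c_i-\bar c)X_i$, every deterministic Euclidean unit vector $u\in\mathbb R^N$ satisfies
$$W^\circ(u)=O_P(\sqrt{b/n}),\qquad W(u)=O_P(\sqrt b).$$
Apply this to an orthonormal basis of the range of $\Pi$, which has at most $d$ elements. We obtain $W''=o_P(\sqrt n)$, and the conditional covariance of $W^\circ(\Pi e)$ is $o_P(1)$. Hence the conditional covariance of $W'$ is $\Sigma_n+o_P(1)$.

By (1), a bootstrap replicate satisfies
$$T^*=Q+J_nW'+o_P(1),\qquad Q=\sqrt n\,\big(g(\psi_n+W''/\sqrt n)-g(\psi_n)\big),$$
and $Q$ is conditionally independent of $W'$. Among intervals of a given length, a centered normal law gives the most mass to the centered one (the scalar case of Anderson's inequality [1]). So, for $f(x)=x^2\wedge K^2$,
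$$\mathbb E^*f(T^*)\ge\mathbb E^*f(J_nW')-o_P(1)=\mathbb Ef(\sigma_ne_1)-o_P(1).$$
By Chebyshev's inequality, $\sigma^{*2}\ge B^{-1}\sum_jf(T_j^*)=\mathbb E^*f(T^*)+o_P(1)$. Since $\sigma_n$ is bounded, $\mathbb Ef(\sigma_ne_1)\to\sigma_n^2$ as $K\to\infty$, uniformly in $n$. ∎

## References

1. Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.
2. Belyaev, Y. and Sjöstedt-de Luna, S. (2000). Weakly approaching sequences of random distributions. *J. Appl. Probab.* 37, 807–822.
3. Beutner, E., Heinemann, A. and Smeekes, S. (2017). A justification of conditional confidence intervals. arXiv:1710.00643.
4. Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.
5. Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* 14, 1171–1179.
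6. Dedecker, J., Doukhan, P., Lang, G., León, J. R., Louhichi, S. and Prieur, C. (2007). *Weak Dependence: With Examples and Applications.* Springer.
7. Dedecker, J. and Merlevède, F. (2002). Necessary and sufficient conditions for the conditional central limit theorem. *Ann. Probab.* 30, 1044–1081.
8. Doukhan, P. and Wintenberger, O. (2007). An invariance principle for weakly dependent stationary general models. *Probab. Math. Statist.* 27, 45–73.
9. Gordin, M. I. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR* 188, 739–741.
10. Lunde, R. (2019). Sample splitting and weak assumption inference for time series. arXiv:1902.07425.
11. Merlevède, F., Peligrad, M. and Utev, S. (2018). Functional CLT for martingale-like nonstationary dependent structures. arXiv:1803.11106.
12. Palm, N. and Nagler, T. (2025). Uniform central limit theorems for non-stationary processes via relative weak convergence. arXiv:2505.02197.
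13. Rinaldo, A., Wasserman, L. and G'Sell, M. (2019). Bootstrapping and sample splitting for high-dimensional, assumption-lean inference. *Ann. Statist.* 47, 3438–3469.
14. Tewes, J., Politis, D. N. and Nordman, D. J. (2019). Convolved subsampling estimation with applications to block bootstrap. *Ann. Statist.* 47, 468–496.
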